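# EXACT CONDITIONS FOR UNIQUENESS IN THE KESTEN–SPITZER CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

> A Markov chain is steered to an accessible state by accepting or refusing its transitions. For unit cost and countably many states, Kesten and Spitzer proved that the optimality equation has just one nonnegative solution. For any measurable state space and any positive cost, we give necessary and sufficient conditions for uniqueness among nonnegative functions and among functions bounded below. For every irreducible random walk on $\mathbb Z^d$, with a cost that is a nonincreasing function of the maximum norm, the second condition reduces to the divergence of a series. For irreducible random walks on countable abelian groups, with unit cost and every move open to refusal, the solution is unique among all real functions if and only if there is no linear solution.

*Key words and phrases.* Controlled Markov chains, optimality equation, integral test, Liouville theorem.

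Let $P$ be a Markov kernel on a measurable space $S$, let $0$ be a measurable point of $S$, and put $S'=S\setminus\{0\}\ne\emptyset$. Our standing assumption is that every $x$ has $P^n(x,\{0\})>0$ for some $n$. A cost $c:S'\to(0,\infty)$ is given. All sets and functions below are measurable.

When the process is at $X_n=x\in S'$, the controller pays $c(x)$ and is offered a state $y$ drawn from $P(x,\cdot)$. If the offer is accepted then $X_{n+1}=y$, and otherwise $X_{n+1}=x$. Let $T\le\infty$ be the hitting time of $0$, and let $\Gamma=\sum_{n<T}c(X_n)$.

**DEFINITION 1.** A *strategy* is a rule for accepting offers, which may be randomized and may depend on the past. Its *value* at $x$ is $E^x\Gamma$. It is *optimal* if it minimizes the value at every $x$. The strategy with *go-sets* $G(x)$ accepts $y$ at $x$ exactly when $y\in G(x)$.

For $A\subset S$ write
$$D_Af(x)=\int_A[f(x)-f(y)]^+P(x,dy),\qquad D=D_S .$$

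**DEFINITION 2.** A *solution* is a function $h:S\to\mathbb R$ with $h(0)=0$ and
$$h(x)=c(x)+\int_S[h(x)\wedge h(y)]\,P(x,dy),\qquad x\in S'. \tag{1}$$
An equivalent form of (1) is $Dh=c$ on $S'$.

The problem is due to Kesten and Spitzer [7], who took $S$ countable and $c\equiv1$. They showed that there is exactly one nonnegative solution, and that it is the value of an optimal strategy. The existence of such a strategy goes back to Strauch [10]. In [7] a move to $0$ cannot be refused, so the integral in (1) extends over $S'$ only. The two forms agree for $h\ge0$. For functions of either sign we always mean (1).

Later uniqueness theorems restrict the space or the behavior of $h$ at infinity. For general problems with nonnegative costs, Yu and Bertsekas [12] prove uniqueness among nonnegative functions dominated by a multiple of the optimal value. Bertsekas [1] finds the extreme solutions within a class of Lyapunov type. On a finite graph (1) is the $1$-eikonal equation, for which Calder and Ettehad [2] prove existence and uniqueness. The operator $D$ is also a descent modulus in the sense of Daniilidis, Miclo and Salas [5]. Their uniqueness theorem requires compact sublevel sets, which are replaced in [4] by metric completeness and an asymptotic condition. Wang [11] treats a deterministic analogue on locally finite networks.

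We shall determine exactly when uniqueness holds among nonnegative functions, and among functions bounded below, for every chain and every positive cost (Theorems 1 and 2). For random walks on $\mathbb Z^d$ with radially nonincreasing cost, the latter criterion becomes an integral test (Theorem 3). For random walks on countable abelian groups with unit cost, we find exactly when the sign condition of [7] can be dropped altogether (Theorem 4).

**DEFINITION 3.** A nonempty set $A\subset S'$ is a *trap* if there is a function $f:A\to[0,\infty)$ with $D_Af\ge c$ on $A$.

The name is explained by

**LEMMA 1.** *Let $A\subset S$ and $f:A\to[0,\infty)$, with $D_Af\ge c$ on $A\setminus\{0\}$. From any $x\in A$, the go-sets $G(x)=\{y\in A:f(y)<f(x)\}$ keep the process in $A$, and their value is at most $f(x)$.*

**PROOF.** On $\{n<T\}$ the conditional mean of $f(X_n)-f(X_{n+1})$ is $D_Af(X_n)\ge c(X_n)$. Sum over $n$ and use $f\ge0$. $\square$

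**THEOREM 1.** *There is a largest solution $h^*$, and it is nonnegative. Let*
$$a^*=\sup\Big\{\inf_Ah^*:\ A\text{ is a trap}\Big\},\qquad \sup\emptyset=-\infty,$$
*and let $a$ be real. If $a\ge a^*$, then $h^*$ is the only solution with $h\ge h^*\wedge a$. If $a<a^*$, there is a continuum of such solutions. In particular:*

(i) *there is exactly one solution bounded below if and only if there is no trap;*

(ii) *there is exactly one nonnegative solution if and only if $\inf_Ah^*=0$ for every trap $A$.*

**REMARK 1.** On a trap we have $c\le f-\inf f$, so $\inf_Ac=0$. Hence there are no traps when $\inf c>0$. The case $c\equiv1$ contains the uniqueness theorem of [7].

Traps will be produced by the next lemma. Its factor $\lambda$ is the usual device for making an eikonal inequality strict, as in [2] and [5].

**LEMMA 2.** *Let $f\ge0$ and $g$ be real functions on $S$ with $Dg\le c\le Df$ on $S'$. Let $\lambda>1$ and $\varepsilon>0$. If $A=\{g-\lambda f>\varepsilon\}$ is nonempty and does not contain $0$, then $A$ is a trap.*

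**PROOF.** For $x\in A$ and $y\notin A$ we have $\lambda[f(x)-f(y)]<g(x)-g(y)$. Thus $D_{S\setminus A}f\le c/\lambda$ on $A$, and so $D_Af\ge(1-1/\lambda)c$ there. The function $\lambda f/(\lambda-1)$ satisfies Definition 3. $\square$

**PROOF OF THEOREM 1.** Let $W_k(0)=0$ for all $k$, let $W_0=\infty$ on $S'$, and define
$$W_{k+1}(x)=\sup\Big\{t\ge0:\int[t-W_k(y)]^+P(x,dy)\le c(x)\Big\},\qquad x\in S'. \tag{2}$$
The integral is measurable in $x$, and continuous and nondecreasing in $t$. So the $W_k$ are measurable, and by induction they decrease. If $P(x,\{W_k<\infty\})>0$, then $W_{k+1}(x)$ is finite and gives equality in (2). It follows that $W_k(x)<\infty$ once $P^k(x,\{0\})>0$. Thus $h^*=\lim W_k$ is finite and nonnegative, and it is a solution by dominated convergence. Induction in (2) also gives, for every real function $g$,
$$g(0)=0\ \text{ and }\ Dg\le c\text{ on }S'\quad\Longrightarrow\quad g\le h^*. \tag{3}$$
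In particular $h^*$ is the largest solution.

Suppose that $h\ge h^*\wedge a$ is a solution and that $h(x_0)<h^*(x_0)$. Put
$$f=h-(a\wedge0)\ge0,\qquad g=h^*-(a\wedge0).$$
For $\lambda$ close to $1$ and $\varepsilon$ small, the set $A$ of Lemma 2 contains $x_0$. Since $g-\lambda f\le h^*-h$, we have $h^*>h+\varepsilon$ on $A$. So $0\notin A$, and $A$ is a trap. Moreover $h<h^*$ forces $h\ge a$. Therefore $\inf_Ah^*\ge a+\varepsilon$, and $a<a^*$.

Conversely let $a<a^*$. Choose a trap $A$ with $\inf_Ah^*>a$, and normalize its function $f$ so that $\inf f=0$. For $F:S\to(-\infty,\infty]$ bounded below, define $UF(0)=0$ and
$$UF(x)=c(x)+\int[F(x)\wedge F(y)]\,P(x,dy),\qquad x\in S'.$$
This operator is monotone.

For real $b$, let $g_b=h^*\wedge b$ on $S'$ and $g_b(0)=0$. Then $Dg_b\le c$ on $S'$, so $g_b\le Ug_b\le h^*$. Hence $U^ng_b$ increases to a solution $h_b\ge h^*\wedge b$. Now let $F$ equal $b+f$ on $A$, zero at $0$, and $\infty$ elsewhere. Then $g_b\le F$ and $UF\le F$, so $h_b\le b+f$ on $A$. For $a\le b<\inf_Ah^*$ this gives $\inf_Ah_b=b$. These solutions are therefore distinct, and they all dominate $h^*\wedge a$.

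Finally, $h^*\wedge a=a$ for $a\le0$, and $a^*\ge0$ if there is a trap. This yields (i) and (ii). $\square$

**REMARK 2.** To apply (ii) it is often enough to know that
$$\inf_{y\in S'}\frac{c(y)}{P(y,\{0\})}\le h^*(x)\le\frac{c(x)}{P(x,\{0\})},\qquad x\in S'. \tag{4}$$
The upper bound is $W_1$. The lower bound is (3) for a function which is constant on $S'$.

The next theorem relates traps to the control problem. Its condition (b) is modeled on Reuter's test for explosion [8].

**THEOREM 2.** *The following are equivalent.*

(a) *There is no trap.*

(b) *The only $v:S\to[0,1]$ with $v(0)=0$ and $D(-v)=cv$ on $S'$ is $v=0$.*

(c) *For every starting point and strategy, $\Gamma=\infty$ almost surely on $\{T=\infty\}$.*

(d) *There is no starting point and strategy with $T=\infty$ almost surely and finite value.*

*Whenever the nonnegative solution is unique, the go-sets $\{y:h^*(y)<h^*(x)\}$ are optimal and have value $h^*$. Under* (a) *they lead to $0$ almost surely.*

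**PROOF.** If $v\ne0$ is as in (b), then for small $\varepsilon$ the set $\{v>\varepsilon\}$ is a trap, with $f=(1-v)/\varepsilon$. So (a) implies (b).

Assume (b). Let $v_0=1_{S'}$, $v_n(0)=0$, and
$$v_{n+1}(x)=\frac1{1+c(x)}\int[v_n(x)\vee v_n(y)]\,P(x,dy),\qquad x\in S'.$$
These functions decrease to a function satisfying the equation in (b), hence to $0$. By induction, conditioning on the first step, every strategy satisfies
$$E^x\Big[\prod_{k<n}(1+c(X_k))^{-1};\ T>n\Big]\le v_n(x).$$
Thus $E^x[e^{-\Gamma};T=\infty]=0$, which is (c). Clearly (c) implies (d), and (d) implies (a) by Lemma 1.

A similar induction shows that every strategy has value at least $U^n0$. These functions increase to the nonnegative solution $h_0$ constructed above. If $h_0=h^*$, then Lemma 1 with $A=S$ and $f=h^*$ shows that the stated go-sets attain this bound. Their value is finite, so (c) gives $T<\infty$ almost surely. $\square$

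From now on the chain is a random walk: $P(x,y)=\mu(y-x)$, and $\xi$ denotes a step with law $\mu$. The standing assumption says that the walk is irreducible, that is, the support of $\mu$ generates the group as a semigroup.

First let $S=\mathbb Z^d$ and $|x|=\max_k|x_k|$. Put
$$m(r)=E[|\xi|\wedge r],\qquad V(r)=\frac r{m(r)}\quad(r>0),\qquad V(0)=0,\quad V(\infty)=\infty.$$
The function $m$ is continuous, concave and nondecreasing. The function $V$ is nondecreasing, tends to infinity, and satisfies $V(2r)\le2V(r)$.

**THEOREM 3.** *Consider any irreducible random walk on $\mathbb Z^d$. Let $c(x)=\gamma(|x|)$, with $\gamma$ positive and nonincreasing. There is exactly one solution bounded below if and only if*
$$\sum_{k=1}^\infty\gamma(k)\,[V(k)-V(k-1)]=\infty. \tag{5}$$
*If $\mu(-x)/c(x)$ is bounded, then* (5) *is also necessary and sufficient for uniqueness of the nonnegative solution.*

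By Erickson's estimate [6], $V(R)$ is the order of the time needed for the lengths of the offered steps to add up to $R$. We need a single strategy which moves away from the origin at this speed on all scales at once. The difficulty is that the best direction of travel may change with the scale infinitely often, and turning around may lead back past the origin. The theorem will be deduced from

**LEMMA 3.** *Start the walk at $0$ and do not stop it there. There is a strategy under which it leaves $0$, never returns, and satisfies*
$$E\,\#\{n\ge0:|X_n|\le R\}\le1500\,d\,V(R)\qquad\text{for all }R>0. \tag{6}$$

**PROOF OF THEOREM 3.** For $0<t<\gamma(1)$ let $k(t)=\sup\{k\ge1:\gamma(k)>t\}$. The series in (5) equals $\int_0^{\gamma(1)}V(k(t))\,dt$. For a process which avoids $0$,
$$E\Gamma=\int_0^{\gamma(1)}E\,\#\{n:|X_n|\le k(t)\}\,dt. \tag{7}$$

Suppose the series converges. Condition the process of Lemma 3 on its first accepted step, and start the clock after that step. By (6) and (7) we obtain a strategy which avoids $0$ and has finite value. By Theorem 2 there is a trap.

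Suppose the series diverges, and consider any strategy from $x$ which avoids $0$. For $R\ge2|x|$, let $\theta$ be the first $n$ at which the offered steps satisfy $|\xi_1|+\dots+|\xi_n|>R/2$. Then $|X_n|\le R$ for $n<\theta$. Wald's identity for the variables $|\xi_k|\wedge R$ gives $m(R)E\theta\ge R/2$. Thus for every $R$,
$$E\,\#\{n:|X_n|\le R\}\ge\tfrac12[V(R)-V(2|x|)].$$
By (7) the value is infinite, so there is no trap.

Theorem 1(i) now gives the first assertion. If $\mu(-x)/c(x)$ is bounded, then $\inf_{S'}h^*>0$ by (4), and Theorem 1(ii) gives the second. $\square$

Lemma 3 is most easily proved in continuous time. Let $Y$ be a nondecreasing compound Poisson process with $Y_0=0$ and nonzero jump measure $\Lambda$. Put $w(a)=\int(y\wedge a)\Lambda(dy)$. Wald's identity, applied to the jumps truncated at $a$, gives
$$E\int_0^\infty1\{Y_t\le a\}\,dt\le\frac{2a}{w(a)},\qquad \Pr(Y_\zeta\ge a)\le\frac{w(a)\,E\zeta}{a}. \tag{8}$$
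Here $\zeta$ is any finite stopping time of a filtration in which $Y$ has independent increments. The point of the following bound is that it does not depend on $\Lambda$.

**LEMMA 4.** *Let $(u,z)$ run over a Poisson process on $(0,\infty)^2$, independent of $Y$, with intensity $du\,\nu(dz)$, where $\nu$ is finite and nonzero. Let $\eta$ be the first $u$ for which $z>Y_{u-}$. Then for $R>0$,*
$$E\int_0^\eta1\{Y_t\le R\}\,dt\le\frac{3R}{b},\qquad b=\int(z\wedge R)\,\nu(dz).$$

**PROOF.** Let $\pi$ be the image of the probability measure $b^{-1}(z\wedge R)\nu(dz)$ under $z\mapsto z\wedge R$. Then
$$\nu((y,\infty))\ge\int\frac ba\,1\{y<a\}\,\pi(da).$$
Put $\theta_a=\inf\{t:Y_t\ge a\}$. By Jensen's inequality,
$$\Pr(\eta>t\mid Y)=\exp\Big(-\int_0^t\nu((Y_u,\infty))\,du\Big)\le\int e^{-(b/a)(t\wedge\theta_a)}\,\pi(da).$$

Fix $0<a\le R$, and let $\zeta$ be an independent exponential time with mean $a/b$. By (8),
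$$Ee^{-(b/a)\theta_a}=\Pr(Y_\zeta\ge a)\le w(a)/b\le w(R)/b.$$
Split the time integral at $\theta_a$, and use the strong Markov property and (8). This gives
$$E\int_0^\infty e^{-(b/a)(t\wedge\theta_a)}1\{Y_t\le R\}\,dt\le\frac ab+\frac{w(R)}b\cdot\frac{2R}{w(R)}\le\frac{3R}b .$$
Integrate with respect to $\pi$. $\square$

**PROOF OF LEMMA 3.** Let $\ell_1,\dots,\ell_K$, with $K=2d$, be the coordinate functions and their negatives. The *type* of $y\ne0$ is the least $j$ with $\ell_j(y)=|y|$. Put
$$m_j(r)=E[|\xi|\wedge r;\ \xi\text{ has type }j].$$
Call a vector $y$ of type $j$ *good* if $m_j(|y|)\ge m(|y|)/(4K)$, and *bad* otherwise.

*Step 1. Good steps are plentiful.* We claim that
$$E[|\xi|\wedge R;\ \xi\text{ good}]\ge m(R)/2,\qquad R>0. \tag{9}$$
Fix $j$. If $s$ is the largest length not exceeding $R$ of a bad vector of type $j$, then the bad vectors of type $j$ and length at most $R$ contribute to $m(R)$ at most $m_j(s)\le m(R)/(4K)$. If $s$ is the smallest such length exceeding $R$, then the remaining bad vectors of type $j$ contribute at most
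$$\frac{R\,m_j(s)}s\le\frac{R\,m(s)}{4Ks}\le\frac{m(R)}{4K}.$$
Summing over $j$ proves (9).

*Step 2. The strategy.* Let $r$ be the total length of the steps accepted so far. Let the *heading* be the type of the last accepted step; initially there is none. Accept a step $y$ if its type is the heading, or if $y$ is good and $|y|\ge3r$.

When the heading is $i$, we have $\ell_i(X)\ge r/2$. Indeed, a step of type $i$ increases $\ell_i(X)$ and $r$ by the same amount. A step $y$ which sets a new heading $j$ gives $\ell_j(X+y)\ge|y|-r\ge(|y|+r)/2$. Hence $|X|\ge r/2$, and the walk never returns to $0$.

Let the offers arrive at the times of a Poisson process of rate one. This does not change mean occupation times. Fix $R$, put $M=m(R)$, and let $\tau$ be the first time at which $r>R$. We shall prove
$$E\tau\le372\,K\,V(R). \tag{10}$$
Applied at $2R$, this gives (6).

*Step 3. The initial period.* Choose $\rho>0$ with $m(\rho)=M/12$, so that $m(3\rho)\le M/4$. Put $z(y)=(|y|/3-\rho)^+$ for good $y$, and $z(y)=0$ for all other $y$. For good $y$ we have $3(z(y)\wedge R)\ge(|y|\wedge R)-(|y|\wedge3\rho)$. By (9),
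$$E[z(\xi)\wedge R]\ge M/12. \tag{11}$$
Let $\kappa$ be the time of the first offer with $z>0$. By (11), $E\kappa\le12V(R)$. If $r_{\kappa-}\le\rho$, this offer is accepted. So in all cases $r_\kappa>\rho$.

*Step 4. Fast headings.* Call type $i$ *fast* if $m_i(R)\ge M/(96K)$, and *slow* otherwise. The sum of $|y|\wedge R$ over the steps accepted during $[0,\tau]$ is at most $2R$. While the heading is $i$, this sum grows at mean rate at least $m_i(R)$. Hence the mean time before $\tau$ spent with a fast heading is at most $192K\,V(R)$.

*Step 5. Slow headings.* Fix a slow type $i$. We may assume $m_i(R)>0$, since otherwise this heading never occurs. Let $Y_t$ be the total length of all offers of type $i$ up to time $t$, accepted or not. Let $\eta$ be the first time $u$ at which an offer of another type has $z>Y_{u-}$.

Suppose that $\kappa\le t<\tau$ and that the heading at time $t$ is $i$. We claim that
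$$Y_t-Y_\kappa\le R\qquad\text{and}\qquad t<\eta. \tag{12}$$
Let $t_0\le t$ be the last time at which a new heading was set, and let $y$ be the step taken then. It is good, has type $i$, and satisfies $3r_{t_0-}\le|y|\le R$. If $|y|\ge\rho/2$, we would have
$$m_i(R)\ge m_i(|y|)\ge\frac{m(\rho/2)}{4K}\ge\frac M{96K},$$
although $i$ is slow. So $|y|<\rho/2$, whence $r_{t_0}<\rho$ and $t_0<\kappa$.

During $(t_0,t]$ the accepted offers are exactly those of type $i$. This proves the first part of (12), and shows that $r_u\le\rho+Y_u$ for all $u\le t$. Suppose that $\eta\le t$. Then $\eta\ge\kappa>t_0$, and the offer at time $\eta$ is good and longer than $3(\rho+Y_{\eta-})\ge3r_{\eta-}$. It would set a new heading, contrary to the choice of $t_0$. This proves (12).

We bound separately the times $t$ in question with $Y_t\le2R$ and those with $Y_t>2R$. The offers of other types are independent of $Y$, and by (11),
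$$E[z(\xi)\wedge2R;\ \xi\text{ is not of type }i]\ge M/12-m_i(R)\ge M/24 .$$
By Lemma 4 at level $2R$, the times $t<\eta$ with $Y_t\le2R$ have mean total duration at most $144V(R)$.

If $Y_t>2R$, then (12) forces $Y_\kappa>R$. By (8), (12) and the strong Markov property at $\kappa$, these times have mean total duration at most
$$\frac{m_i(R)\,E\kappa}{R}\cdot\frac{2R}{m_i(R)}\le24V(R).$$

There are at most $K$ slow types. Adding the bounds of Steps 3 to 5 gives $E\tau\le(12+192K+168K)V(R)$, which implies (10). $\square$

We return to the unit cost of [7], and now allow solutions of any sign and any growth. A *linear function* on an abelian group means a homomorphism into $\mathbb R$.

**THEOREM 4.** *Consider an irreducible random walk on a countable abelian group $S$, with $c\equiv1$. Then $h^*$ is the only real-valued solution of* (1) *if and only if*
$$E[p(\xi)^+]=\infty\qquad\text{for every linear function }p\ne0. \tag{13}$$
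*Condition* (13) *holds exactly when no linear function is a solution.*

Write $Lu(x)=\sum_t\mu(t)[u(x+t)-u(x)]^+$. The theorem depends on the following lemma. Its proof adapts the idea of maximizing an increment, familiar from proofs of the Choquet–Deny theorem ([3]; see also [9]).

**LEMMA 5.** *Let $\mu(s)>0$. Let $u:S\to[0,\infty)$ satisfy $u(0)=u(s)=0$, $Lu\le1$ on $S'$, and $Lu=1$ on $\{u>0\}$. Then $\Delta=\sup_x[u(x+s)-u(x)]$ is finite. If $\Delta>0$, there is a linear function $p$ with $p(s)=\Delta$ and $E[p(\xi)^+]\le1$.*

**PROOF OF THEOREM 4.** By irreducibility $E[p(\xi)^+]>0$ for every linear $p\ne0$. Also $-p$ is a solution exactly when $E[p(\xi)^+]=1$. This proves the last assertion. A linear solution takes negative values and so differs from $h^*$. Thus (13) is necessary.

Assume (13), and let $h\ne h^*$ be a solution. By Theorem 1 and Remark 1, $g=(-h)^+$ is unbounded. For each $b\ge0$ the function $u=(-h-b)^+$ satisfies $Lu\le1$ on $S'$, with equality where $u>0$. Let $\mu(s)>0$ and take $b=g(s)$. Then Lemma 5 applies, and (13) excludes $\Delta>0$. Hence
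$$g(x+s)\le g(x)\vee g(s)\qquad\text{whenever }x\in S,\ \mu(s)>0. \tag{14}$$

Fix $x_0\ne0$, and write $-x_0=s_1+\dots+s_k$ with all $\mu(s_j)>0$. Repeated use of (14) gives
$$g(t)\le g(x_0+t)\vee g(s_1)\vee\dots\vee g(s_k),\qquad t\in S.$$
Since $Eg(x_0+\xi)\le g(x_0)+Lg(x_0)<\infty$, it follows that $Eg(\xi)<\infty$. But wherever $g(x)>0$, (14) gives
$$1=Lg(x)\le E[g(\xi)-g(x)]^+ .$$
The right side tends to $0$ as $g(x)\to\infty$, a contradiction. $\square$

**PROOF OF LEMMA 5.** If $\mu(t)>0$, then $u(x+t)-u(x)\le\mu(t)^{-1}\vee u(t)$ for all $x$. By irreducibility there are finite constants $B(y)$ such that
$$|u(x+y)-u(x)|\le B(y),\qquad x,y\in S. \tag{15}$$
In particular $\Delta<\infty$. Assume $\Delta>0$, and put
$$\delta(x)=\Delta-[u(x+s)-u(x)]\ge0 .$$

Suppose $\delta(x)<\Delta$. Then $x\ne0$ and $u(x+s)>0$, so $Lu(x)\le1=Lu(x+s)$. Put $\alpha_t=u(x+t)-u(x)$ and $\beta_t=u(x+s+t)-u(x+s)$. Since $\beta_t=\alpha_t+\delta(x)-\delta(x+t)$, all terms are nonnegative in the sum
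$$\sum_t\mu(t)\,[\alpha_t^++\delta(x)-\beta_t^+]=Lu(x)+\delta(x)-1\le\delta(x).$$
The term $t=s$ equals $\mu(s)[\Delta\wedge\delta(x+s)]$. Consequently
$$\delta(x)<\mu(s)\Delta\quad\Longrightarrow\quad\delta(x+s)\le\delta(x)/\mu(s). \tag{16}$$

Choose $x_n$ with $\delta(x_n)<\mu(s)^n\Delta/n$. By (16), $\delta(x_n+ks)<\Delta/n$ for $0\le k<n$. So $u$ increases strictly along $x_n,x_n+s,\dots,x_n+ns$, these points are distinct, and
$$(n-1)\Delta\le u(x_n+ns)-u(x_n)\le n\Delta. \tag{17}$$
Define
$$v_n(y)=\frac1n\sum_{k=0}^{n-1}[u(x_n+ks+y)-u(x_n+ks)].$$
By (15) a subsequence converges pointwise to a function $v$, which also satisfies (15). We have
$$v_n(y+s)-v_n(y)=\frac1n[u(x_n+ns+y)-u(x_n+y)].$$
So (15) and (17) give $v(y+s)-v(y)=\Delta$ for every $y$.

Let $F\subset S$ be finite. For given $n$ and $y$, at most one of the points $x_n+ks+y$, $0\le k<n$, equals $0$. At all the others $Lu\le1$. Therefore
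$$\sum_{t\in F}\mu(t)[v_n(y+t)-v_n(y)]\le1+\frac1n\sum_{t\in F}\mu(t)B(t),$$
and in the limit
$$\sum_{t\in F}\mu(t)[v(y+t)-v(y)]\le1,\qquad y\in S. \tag{18}$$

Since $S$ is abelian, there is a translation invariant mean on its bounded functions. Let $p(t)$ be the mean of $y\mapsto v(y+t)-v(y)$. Invariance makes $p$ additive, and $p(s)=\Delta$. By (18), $\sum_{t\in F}\mu(t)p(t)\le1$. Let $F$ increase to $\{p>0\}$. $\square$

When the steps have finite mean, (13) fails and some lower bound on $h$ is needed. It may be taken linear, and the best constant can be identified.

**THEOREM 5.** *Consider an irreducible random walk on $\mathbb Z^d$ with $E|\xi|<\infty$, and let $c\equiv1$. Put*
$$\Pi=\{p\in\mathbb R^d:E[(p\cdot\xi)^+]\le1\},\qquad N(x)=\max_{p\in\Pi}p\cdot x .$$
*For $0\le\theta<1$, the only solution for which $h+\theta N$ is bounded below is $h^*$. This is false for $\theta=1$.*

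**PROOF.** The function $p\mapsto E[(p\cdot\xi)^+]$ is continuous, positively homogeneous, and positive for $p\ne0$. So $\Pi$ is compact. If $p$ is on its boundary, then $h(x)=-p\cdot x$ is a solution with $h+N\ge0$. This settles $\theta=1$.

Let $\theta<1$, and suppose that a solution $h\ge-\theta N-b$ has $h(x)<0$ for some $x$. Start at $x$ and accept exactly the moves which lower $h$. The process never reaches $0$, so $Eh(X_n)=h(x)-n$. Hence
$$n-h(x)\le\theta\,EN(X_n)+b. \tag{19}$$
If $F\subset\Pi$ is a finite $\varepsilon$-net in the $\ell^1$ norm, the offered steps satisfy
$$N(X_n)\le N(x)+\max_{p\in F}\sum_{k\le n}(p\cdot\xi_k)^++\varepsilon\sum_{k\le n}|\xi_k|.$$
Apply the law of large numbers in $L^1$, and then let $\varepsilon\to0$. We get $\limsup EN(X_n)/n\le1$, which contradicts (19). So $h\ge0$, and $h=h^*$ by Theorem 1 and Remark 1. $\square$

**EXAMPLE 1.** Take the success-run chain of [7], which moves from $n\ge0$ to $n+1$ with probability $p_n\in(0,1)$, and otherwise to $0$. Let $c$ be any positive cost. Uniqueness among functions bounded below fails exactly when $\sum_{n\ge1}c(n)/p_n<\infty$. Uniqueness among nonnegative functions fails exactly when, in addition, $\inf_{n\ge1}c(n)/(1-p_n)>0$.

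**PROOF.** A trap containing $n$ must contain $n+1$, with $f(n)-f(n+1)\ge c(n)/p_n$. So there are no traps if the series diverges. If it converges, the traps are the sets $\{k,k+1,\dots\}$ with $k\ge1$. Now apply Theorem 1 and (4). $\square$

**EXAMPLE 2.** On $\mathbb Z^d$ let $\mu(x)$ lie between two positive multiples of $|x|^{-d-\alpha}$ for $x\ne0$, where $\alpha>0$. Let $c(x)=|x|^{-\beta}$, where $\beta\ge0$. There is exactly one solution bounded below if and only if $\beta\le\alpha\wedge1$. There is exactly one nonnegative solution if and only if
$$\beta\le\alpha\wedge1\qquad\text{or}\qquad\beta>d+\alpha.$$
Thus, as $\beta$ grows, uniqueness in the sense of [7] is first lost and then regained.

**PROOF.** For large $r$, $V(r)$ has order $r^\alpha$, $r/\log r$ or $r$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. The integral form of (5) therefore diverges exactly when $\beta\le\alpha\wedge1$. For $\beta\le d+\alpha$ both parts of Theorem 3 apply. For $\beta>d+\alpha$, (4) shows that $h^*(x)\to0$ as $|x|\to\infty$. Every trap is infinite by Remark 1, so Theorem 1(ii) applies. $\square$

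**EXAMPLE 3.** Let $c\equiv1$. For an irreducible walk on $\mathbb Z$, equation (1) has just one real solution if and only if $E\xi^+=E\xi^-=\infty$. For the walks of Example 2 this happens if and only if $\alpha\le1$. For simple random walk on $\mathbb Z^d$, and $A\ge0$, the requirement that $h(x)+A|x|$ be bounded below singles out $h^*$ if and only if $A<2d$.

**PROOF.** The first two statements are cases of Theorem 4. For simple random walk $E[(p\cdot\xi)^+]=\sum_k|p_k|/(2d)$. Hence $N(x)=2d|x|$, and Theorem 5 applies. $\square$
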